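\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Gaps Between Symmetrized Divergences]{BEST POSSIBLE GAPS BETWEEN THE JEFFREYS AND JENSEN--SHANNON SYMMETRIZATIONS OF A DIVERGENCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Csisz\'ar divergence $C_f$ can be symmetrized over $k$ distributions with mean $\bar P$ in two ways:
\[
\cU_f=\frac1{k^2}\sum_{j,l=1}^k C_f(P_j\|P_l)
\qquad\text{and}\qquad
\cW_f=\frac1k\sum_{j=1}^k C_f(P_j\|\bar P).
\]
For $k=2$ and the \textit{divergences of type $s$}, $\frac12\le s\le1$, Taneja proved $\cW_f\le\cU_f\le2\,\cW_f$. We study how far the ratio of the two constants, called the \textit{gap}, can be lowered by any choice of convex $f$.

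For $k=2$ the gap can be $1$, even for a bounded divergence. The operator convex $f$ with gap $1$ correspond to the invariant measures of the tent map. For each $k\ge3$, only multiples of the \textit{J-divergence} have gap $1$.

Among divergences that agree with $J$ at one fixed pair and are bounded by $B$, the infimum of the gap is $1+(2\ln(k-1)+o(1))/B$ for fixed $k\ge3$ and $B\to\infty$. It tends to $2^{1-p}$ when $B=(\ln k)^p$, $0<p<1$ and $k\to\infty$. If the same constants must serve for all $k$, no bounded divergence has gap below $2$, and Taneja's inequality for $s=\frac12$ attains this bound.
\end{abstract}

\maketitle

\section{Introduction}

All distributions in this paper belong to an open simplex
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\},\qquad n\ge2 .
\]
We start from three families of measures, each defined at $s=0,1$ by continuity.

\medskip
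\textbf{$\bullet$ Relative Information of Type s} (Cressie and Read \cite{crr})
\[
\Phi_s(P\|Q)=[s(s-1)]^{-1}\Big[\sum_{i=1}^n p_i^sq_i^{1-s}-1\Big].
\]

\textbf{$\bullet$ J-Divergence of Type s} (Taneja \cite{tan})
\[
\cV_s(P\|Q)=\Phi_s(P\|Q)+\Phi_s(Q\|P).
\]

\textbf{$\bullet$ AG and JS-Divergence of Type s} (Taneja \cite{tan})
\[
\cW_s(P\|Q)=\frac12\Big[\Phi_s\Big(\frac{P+Q}2\Big\|P\Big)+\Phi_s\Big(\frac{P+Q}2\Big\|Q\Big)\Big].
\]

They contain Jeffreys' \textit{J-divergence} $J=\cV_1$, the \textit{Jensen--Shannon divergence} $I=\cW_0$, the \textit{arithmetic-geometric divergence} $T=\cW_1$, \textit{Hellinger's discrimination} $h=\frac18\cV_{1/2}$ and Taneja's measure $d=\frac14\cW_{1/2}$. Section 5.7 of \cite{tan} proves
\begin{equation}\label{eq:tan}
\frac18\cV_s(P\|Q)\le\cW_s(P\|Q)\le\frac14\cV_s(P\|Q),\qquad \frac12\le s\le1,
\end{equation}
and in particular $\frac14h\le d\le\frac12h$. So the two symmetrizations of $\Phi_s$ determine each other up to a factor $2$. We ask how much of this factor is due to the choice of $\Phi_s$ and how much is unavoidable.

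The case $I\le\frac14J$ of the upper bound, which holds for all real $s$, goes back to Lin \cite{lin}. Furuichi and Mitroi \cite{fum} compare the corresponding Tsallis divergences, and Simi\'c \cite{sim} proves that $\cV_s$ is log-convex in $s$. Nielsen \cite{nie} studies both symmetrizations for a general divergence. Versions for several distributions appear in Sibson \cite{sib} and Taneja \cite{tan2}.

For two \textit{given} $f$-divergences of a pair of distributions, best constants can be found by the methods of Harremo\"es and Vajda \cite{hav} or Sason and Verd\'u \cite{sav}. Here the generating function is itself the unknown, so a lower bound has to hold for every convex function. We know of no earlier bound of this kind.

\section{Generalizations of the Two Symmetrizations}

Let $\cF$ consist of the convex functions $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ that are not affine on any neighbourhood of $1$. For $f\in\cF$, Csisz\'ar's \cite{csi} divergence
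\[
C_f(P\|Q)=\sum_{i=1}^n q_if(p_i/q_i)
\]
is positive whenever $P\ne Q$.

\subsection*{2.1. The Gap of a Divergence}
For $P_1,\dots,P_k\in\Gamma_n$ and $\bar P=\frac1k\sum_jP_j$, put
\[
\cU_f=\frac1{k^2}\sum_{j,l=1}^k C_f(P_j\|P_l),\qquad
\cW_f=\frac1k\sum_{j=1}^k C_f(P_j\|\bar P).
\]
Let $m_k(f)$ and $M_k(f)$ be the best constants for which
\[
m_k(f)\,\cW_f\le\cU_f\le M_k(f)\,\cW_f
\]
holds for all $n$ and all $P_1,\dots,P_k\in\Gamma_n$. Put $m_\infty=\inf_km_k$ and $M_\infty=\sup_kM_k$. The \textit{gap} of $f$ is
\[
\gamma_k(f)=M_k(f)/m_k(f)\in[1,\infty],\qquad 2\le k\le\infty .
\]

The measures of Section 1 come from the functions
\[
f_s(x)=\frac{s+(1-s)x-x^{1-s}}{s(1-s)},\qquad f_s''(x)=x^{-1-s},
\]
with limits $f_0(x)=x\ln x-x+1$ and $f_1(x)=x-1-\ln x$. For $k=2$ we have $\cU_{f_s}=\frac14\cV_s$ and $\cW_{f_s}=\cW_s$. Hence (\ref{eq:tan}) reads
\begin{equation}\label{eq:tan2}
\cW_{f_s}\le\cU_{f_s}\le2\,\cW_{f_s}.
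\end{equation}
We write $\phi(x)=(x-1)\ln x$ for the function that generates $J$.

\subsection*{2.2. The Height of a Divergence}
The gap does not change when $f$ is multiplied by a positive constant, so a bound on $C_f$ is meaningful only after a scale is fixed. We scale $C_f$ to agree with $J$ at $P_0=(\frac23,\frac13)$, $Q_0=(\frac13,\frac23)$. The \textit{height} of $f$ is
\[
H(f)=\frac{J(P_0\|Q_0)}{C_f(P_0\|Q_0)}\ \sup_{n,P,Q}C_f(P\|Q),
\]
and the least gap available at height $B$ is
\[
G_k(B)=\inf\{\gamma_k(f): f\in\cF,\ H(f)\le B\}.
\]

We shall prove the following.
\begin{itemize}
\item[(i)] $G_2(B)=1$ for $B\ge5$. An operator convex $f$ has $\gamma_2(f)=1$ exactly when its representing measure is invariant under $a\mapsto|2a-1|$ (Theorem \ref{th:tent}).
\item[(ii)] For $k\ge3$, $\gamma_k(f)=1$ only if $C_f$ is a multiple of $J$ (Theorem \ref{th:rigid}).
\item[(iii)] For fixed $k\ge3$, $B\,(G_k(B)-1)\to2\ln(k-1)$ as $B\to\infty$ (Theorem \ref{th:fixed}).
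\item[(iv)] For fixed $0<p<1$, $G_k((\ln k)^p)\to2^{1-p}$ as $k\to\infty$ (Theorem \ref{th:large}).
\item[(v)] Every bounded $C_f$ has $\gamma_\infty(f)\ge2$, with equality for $f_{1/2}$. More generally, the least value of $\gamma_\infty$ is $2^{|p-1|}$ among functions of logarithmic growth exponent $p\ge0$ (Theorem \ref{th:all}).
\end{itemize}
The examples that match the lower bounds in (iii) and (iv) are positive combinations of the functions $f_s$.

\section{The Gap and Its Properties}

For $f\in\cF$ put
\[
f^*(x)=xf(1/x),\qquad \sigma=f+f^*,\qquad S(x,y)=y\,\sigma(x/y)=S(y,x).
\]
Adding a multiple of $x-1$ to $f$ changes neither $C_f$ nor $\sigma$, so we may assume $f\ge0$ when convenient. The function $\sigma$ is convex, satisfies $\sigma=\sigma^*$, and is positive except at $1$. Hence $\sigma(x)/(x-1)$ is nondecreasing on $(1,\infty)$, and its limit at infinity is $\sigma(0):=\sigma(0+)$.

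We recall the classical fact that $\sup C_f=\sigma(0)$. For $f\ge0$, convexity gives $qf(p/q)\le f(0)(q-p)_++f^*(0)(p-q)_+$, which yields the upper bound. The pair $(x,1)/(1+x)$, $(1,x)/(1+x)$ has divergence $\sigma(x)/(1+x)$, which yields the lower bound. In particular,
\begin{equation}\label{eq:H}
H(f)=2\ln2\cdot\sigma(0)/\sigma(2).
\end{equation}

Let $\cX_k$ be the set of nonconstant vectors $X\in(0,\infty)^k$ with mean $1$. We regard $X$ as a random variable on $k$ equally likely points, and $Y$ always denotes an independent copy of $X$. Note that $X<k$. Define
\[
W(X)=\E f(X),\qquad U(X)=\E\big[Yf(X/Y)\big]=\frac1{k^2}\sum_{j<l}S(x_j,x_l).
\]
The first lemma is a version of functional domination \cite{sav}.

\begin{lemma}\label{le:red}
The numbers $m_k(f)$ and $M_k(f)$ are the infimum and the supremum of $U/W$ on $\cX_k$. Moreover, for $X\in\cX_k$,
\begin{equation}\label{eq:basic}
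W(X)\le U(X)\le\tfrac12\,\sigma(\max X/\min X).
\end{equation}
\end{lemma}

\begin{proof}
Write $P_j=(p_{ji})_i$ and $X^i=(p_{ji}/\bar p_i)_j$. Then $\cU_f=\sum_i\bar p_iU(X^i)$ and $\cW_f=\sum_i\bar p_iW(X^i)$, and a constant $X^i$ contributes zero to both sums. Conversely, if $P_1,\dots,P_k$ are the cyclic shifts of $X/k$, then $\cU_f=U(X)$ and $\cW_f=W(X)$.

The left side of (\ref{eq:basic}) is Jensen's inequality for $y\mapsto yf(x/y)$, as in \cite{tan}. For the right side, use $U=\frac12\E S(X,Y)$, the bound $S(X,Y)\le\min(X,Y)\,\sigma(\max X/\min X)$, and $\E\min(X,Y)\le1$.
\end{proof}

For the J-divergence, expanding the product gives the covariance identity
\begin{equation}\label{eq:J}
\E[(X-Y)(\ln X-\ln Y)]=2\,\E[(X-1)\ln X].
\end{equation}
So $U=2W$ for $f=\phi$, and $\gamma_\infty(\phi)=1$.

For the functions $f_s$ with $s\ne0,1$, put $A(s)=\E X^s$. Then
\begin{equation}\label{eq:fs}
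W(X)=\frac{1-A(1-s)}{s(1-s)},\qquad U(X)=\frac{1-A(s)A(1-s)}{s(1-s)} .
\end{equation}
For $0<s<1$ we have $A(s)<1$ and
\begin{equation}\label{eq:A}
1-A(1-s)=\E[X(1-X^{-s})]\le1-k^{-s}\le s\ln k .
\end{equation}

\begin{property}\label{pr:hel}
For every $k\ge2$ we have $m_k(f_{1/2})=1+k^{-1/2}$ and $M_k(f_{1/2})=2$. Also $H(f_{1/2})<9$. If $k\ge3$ and $s\ne\frac12$, then $M_k(f_s)>2$. Thus (\ref{eq:tan2}) extends to three or more distributions exactly when $s=\frac12$.
\end{property}

\begin{proof}
For $s=\frac12$, (\ref{eq:fs}) gives $U/W=1+\E\sqrt X$. We have $k^{-1/2}\le\E\sqrt X\le1$, and the two bounds are approached near $(k,0,\dots,0)$ and $(1,\dots,1)$. By (\ref{eq:H}), $H(f_{1/2})=2\ln2/(\sqrt2-1)^2<9$.

For general $s$, let $X=1+\varepsilon Z$ with $Z=(2,-1,-1,0,\dots,0)$. Taylor's formula gives
\begin{align*}
W&=\tfrac12\varepsilon^2\E Z^2-\tfrac{1+s}6\varepsilon^3\E Z^3+O(\varepsilon^4),\\
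U&=\varepsilon^2\E Z^2-\tfrac12\varepsilon^3\E Z^3+O(\varepsilon^4).
\end{align*}
So $U-2W=(2s-1)\varepsilon^3/k+O(\varepsilon^4)$, which takes positive values if $s\ne\frac12$.
\end{proof}

The next lemma supplies the test vectors for large $k$. For $z>1$ put
\[
R(z)=\frac{\sigma(z^2)/(z^2-1)}{\sigma(z)/(z-1)}\ge1 .
\]
Along the sequence $z_i=2^{2^i}$ these ratios telescope:
\begin{equation}\label{eq:tel}
\prod_{i=0}^{N-1}R(z_i)=\frac{\sigma(z_N)}{(z_N-1)\,\sigma(2)}\le\frac{\sigma(0)}{\sigma(2)}\le H(f).
\end{equation}

\begin{lemma}\label{le:test}
Let $z\ge2$ and $q\ge1$ be integers with $\theta=q(1+z)/k\le1$. Then
\[
m_k(f)\le\theta R(z)+2(1-\theta)\le M_k(f).
\]
\end{lemma}

\begin{proof}
Let $X$ have $q$ entries equal to $z$, $qz$ entries equal to $1/z$, and all other entries equal to $1$. Then $X\in\cX_k$, and
\[
kW(X)=q\,\sigma(z),\qquad k^2U(X)=q^2\sigma(z^2)+2qk(1-\theta)\sigma(z).
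\]
Divide and apply Lemma \ref{le:red}.
\end{proof}

\section{Divergence Measures with Gap One}

\subsection*{4.1. Two Distributions}
Consider the functions
\begin{equation}\label{eq:oc}
f(x)=\lambda(x-1)+\int_{[0,1]}\frac{(x-1)^2}{1+a(x-1)}\,d\mu(a),
\end{equation}
where $\lambda\in\mathbb R$ and $\mu$ is a nonzero finite positive measure. Up to a change of variable, this is the standard integral form of the operator convex functions in $\cF$; see Lesniewski and Ruskai \cite{ler}. Let $\tau(a)=|2a-1|$. This is the tent map, written in the coordinate $1-a$.

\begin{theorem}\label{th:tent}
$(i)$ The function (\ref{eq:oc}) has $\gamma_2(f)=1$ if and only if $\mu$ is invariant under $\tau$. In that case $\cU_f=2\,\cW_f$ for all pairs.

$(ii)$ For every $c\ge1$ there is $f\in\cF$ of finite height with $\cU_f=c\,\cW_f$ for all pairs.
\end{theorem}

\begin{proof}
By Lemma \ref{le:red} it suffices to consider $X=(1+u,1-u)$ with $0<u<1$.

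(i) Direct substitution gives
\[
W(X)=\int\frac{u^2\,d\mu(a)}{1-a^2u^2},\qquad
U(X)=2\int\frac{u^2\,d\mu(a)}{1-\tau(a)^2u^2}.
\]
Expand in powers of $u$. The two functions are proportional if and only if $\int a^{2i}d\mu=\int\tau(a)^{2i}d\mu$ for all $i\ge0$, and the factor is then $2$. Polynomials in $a^2$ are dense in $C[0,1]$, so this condition is the invariance of $\mu$.

(ii) For $c=1$ take $f(x)=|x-1|$. For $c=2^r$ with $r>0$, put
\[
\Lambda(z)=\int_0^\infty\frac{t^{r-1}e^{-zt}}{1+e^{-t/2}}\,dt,\qquad z>0.
\]
This function is positive, decreasing and convex, and $\Lambda(z)+\Lambda(z+\frac12)=Cz^{-r}$ for a constant $C>0$. Define $f(1)=0$ and
\[
f(1-v)=v\Lambda\Big(\frac1v\Big)\quad(0<v<1),\qquad
f(1+v)=v\Lambda\Big(\frac1v+\frac12\Big)\quad(v>0).
\]
Both pieces are convex and positive and tend to $0$ at $1$. So $f\in\cF$, and $\sigma(0)=\Lambda(1)+\Lambda(\frac12)$ is finite. With $z=1/u$,
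\[
2W(X)=u\big[\Lambda(z)+\Lambda(z+\tfrac12)\big],\qquad
2U(X)=u\big[\Lambda(\tfrac z2)+\Lambda(\tfrac z2+\tfrac12)\big].
\]
Hence $U=2^rW$.
\end{proof}

Part (i) has the following particular cases.
\begin{itemize}
\item[(a)] The fixed point $a=1$ gives the identity $\cW_2=\frac18\cV_2$ of \cite{tan}.
\item[(b)] Lebesgue measure gives $f=\phi$ and the identity $J=4(I+T)$ of \cite{tan}.
\item[(c)] The other fixed point, $a=\frac13$, gives $f(x)=3(x-1)^2/(x+2)$. Its height is $\frac{20}3\ln2<5$, so $G_2(B)=1$ for $B\ge5$.
\item[(d)] Every further periodic orbit, such as $\{\frac15,\frac35\}$, gives another bounded divergence with rational $f$ and gap one.
\end{itemize}

\subsection*{4.2. Three or More Distributions}
Only example (b) survives the addition of a third distribution.

\begin{theorem}\label{th:rigid}
Let $k\ge3$ and $c>0$. Let $f$ be continuous on $(0,\infty)$ with $f(1)=0$, and suppose that $U=cW$ on $\cX_k$. Then $f(x)=\alpha\phi(x)+\lambda(x-1)$ for some $\alpha,\lambda\in\mathbb R$, and $c=2$ unless $\alpha=0$. In particular, $f\in\cF$ has $\gamma_k(f)=1$ if and only if $C_f$ is a positive multiple of $J$.
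\end{theorem}

The proof uses an elementary lemma.

\begin{lemma}\label{le:aff}
Let $k\ge3$ and let $F$ be continuous on $(0,k)$. If $\sum_jF(x_j)=0$ for all positive $x_1,\dots,x_k$ with sum $k$, then $F$ is affine.
\end{lemma}

\begin{proof}
Replacing two entries by their mean shows that $F(x)+F(y)=2F(\frac{x+y}2)$ for $x,y<k/2$. So $F$ is affine on $(0,k/2)$. For any $z\in(0,k)$ we have $F(z)=-(k-1)F(\frac{k-z}{k-1})$ and $\frac{k-z}{k-1}<\frac k2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
We first determine $\sigma$ up to two constants. By homogeneity, every $x\in(0,\infty)^k$ with mean $\bar x$ satisfies
\[
\sum_{j<l}S(x_j,x_l)=ck\,\bar x\sum_jf(x_j/\bar x).
\]
Fix $x_4,\dots,x_k$ and apply, in the sense of generalized functions, the operator
\[
\partial_1\partial_2(\partial_1-\partial_2)(\partial_2-\partial_3)(\partial_3-\partial_1).
\]
Each term on the right, and each $S(x_j,x_l)$ with $l\ge4$, depends only on $x_1+x_2+x_3$ and at most one of $x_1,x_2,x_3$. One of the three differences annihilates such a term. The factor $\partial_1\partial_2$ annihilates $S(x_1,x_3)$ and $S(x_2,x_3)$. What remains is
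\begin{equation}\label{eq:pde}
(\partial_x-\partial_y)\,\partial_x^2\partial_y^2\,\big[y\,\sigma(x/y)\big]=0 .
\end{equation}

In the variable $r=x/y$, this is a linear ordinary differential equation of order five for $\sigma$. Its coefficients are polynomials, and the leading one is $r^2(1+r)\ne0$. So its solutions on $(0,\infty)$ are smooth and form a space of dimension five. The operator in (\ref{eq:pde}) annihilates $x$, $y$, $x\ln\frac xy$, $y\ln\frac xy$ and $(x+y)\ln\frac{x+y}y$. A basis of the solution space is therefore
\[
r-1,\quad (r+1)\ln r,\quad r+1,\quad \phi(r),\quad \iota(r)=r\ln r-(1+r)\ln\frac{1+r}2 .
\]
The map $g\mapsto g^*$ changes the sign of the first two functions and fixes the other three. Since $\sigma=\sigma^*$ and $\sigma(1)=0$, we obtain $\sigma=2\alpha\phi+\beta\iota$.

Next we show that $\beta=0$. Put $F=cf-2\alpha\phi$. By (\ref{eq:J}), the hypothesis becomes
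\begin{equation}\label{eq:F}
k\sum_jF(x_j)=\beta\sum_{j<l}\Big[x_j\ln x_j+x_l\ln x_l-(x_j+x_l)\ln\frac{x_j+x_l}2\Big]
\end{equation}
for positive $x_j$ with sum $k$.

If $k\ge4$, apply $(\partial_1-\partial_3)(\partial_2-\partial_4)$, which acts within the hyperplane $\sum_jx_j=k$. This gives
\[
\beta\Big[\frac1{x_1+x_4}+\frac1{x_2+x_3}-\frac1{x_1+x_2}-\frac1{x_3+x_4}\Big]=0 .
\]
The bracket is nonzero at $(\frac32,\frac32,\frac12,\frac12,1,\dots,1)$, so $\beta=0$.

If $k=3$, each sum $x_j+x_l$ equals $3$ minus the third entry. Lemma \ref{le:aff} then shows that
\[
3F(x)-2\beta x\ln x+\beta(3-x)\ln\frac{3-x}2
\]
is affine on $(0,3)$. In particular $f$ is smooth near $\frac13$, so $f=\sigma-f^*$ is smooth near $3$. But $(3-x)\ln(3-x)$ has unbounded derivative as $x\uparrow3$. So again $\beta=0$.

By (\ref{eq:F}) and Lemma \ref{le:aff}, we now have $f(x)=\frac{2\alpha}c\phi(x)+\lambda(x-1)$ on $(0,k)$. Comparison with $\sigma=2\alpha\phi$ near $1$ gives $2\alpha/c=\alpha$. The relation $f=\sigma-f^*$ extends the formula to all $x>1$. The last assertion follows from Lemma \ref{le:red} and (\ref{eq:J}).
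\end{proof}

\section{Bounds on the Gap}

Since $J$ is unbounded, every bounded divergence has gap larger than $1$ for $k\ge3$. In this section we find how much larger it must be.

\subsection*{5.1. A Fixed Number of Distributions}

\begin{theorem}\label{th:fixed}
For each fixed $k\ge3$,
\[
G_k(B)=1+\frac{2\ln(k-1)+o(1)}B,\qquad B\to\infty .
\]
\end{theorem}

We need two lemmas, one for each direction. The first is a stable form of Theorem \ref{th:rigid}.

\begin{lemma}\label{le:comp}
Let $k\ge3$. Let $f$ run through a sequence in $\cF$ with $f\ge0$, $\sigma(2)=2\ln2$ and $\gamma_k(f)\to1$. Then $f\to\phi$ locally uniformly and $m_k(f)\to2$.
\end{lemma}

\begin{proof}
We may assume $\gamma_k(f)\le2$. For $0<u<\frac12$ consider the vectors
\begin{gather*}
X=(1-2u,\,1+2u,\,1),\\
X'=(1-2u,\,1+u,\,1+u),\qquad X''=(1+2u,\,1-u,\,1-u),
\end{gather*}
padded with ones to length $k$. Put $r=\frac{1+u}{1-2u}$. Then $r$ ranges over $(1,\infty)$, and $r\ge\frac{1+2u}{1-u}$. Since $f\ge0$, we have $W(X)\le W(X')+W(X'')$. By (\ref{eq:basic}),
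\[
U(X)\le\gamma_k(f)\,[U(X')+U(X'')]\le2\sigma(r).
\]
On the other hand, $k^2U(X)\ge(1-2u)\,\sigma(\frac{1+2u}{1-2u})$ and $1-2u\ge1/r$. Hence
\[
\sigma\big(1+\tfrac43(r-1)\big)\le2k^2r\,\sigma(r),\qquad r>1 .
\]
Iterate this inequality from $r=2$. Since $\sigma$ increases on $[1,\infty)$ and $\sigma=\sigma^*$, the functions $\sigma$ are uniformly bounded on compact subsets of $(0,\infty)$. So are the functions $f$, because $0\le f\le\sigma$.

The vector $(2,\frac12,\frac12,1,\dots,1)$ has $W=\sigma(2)/k$ and $U\le\sigma(4)/2$. So the numbers $m_k(f)\ge1$ are bounded as well.

By convexity, every subsequence has a further subsequence along which $f$ converges locally uniformly and $m_k(f)$ converges to some $c\ge1$. The limit function satisfies $U=cW$ on $\cX_k$. By Theorem \ref{th:rigid} it equals $\alpha\phi(x)+\lambda(x-1)$. The normalization gives $\alpha=1$, hence $c=2$, and nonnegativity gives $\lambda=0$.
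\end{proof}

In the rest of this subsection, $L=\ln k$ and $\ell=\ln\frac k{k-1}$, so that $L-\ell=\ln(k-1)$.

\begin{lemma}\label{le:ent}
Let $k\ge3$ and $X\in\cX_k$. Put $a_0=-\E\ln X$ and $b_0=\E[X\ln X]$. Then
\[
b_0(a_0+L)\ge\ell\,(a_0+b_0).
\]
\end{lemma}

\begin{proof}
Let $x=\min X<1$. For $y\ge1$ we have $f_1(y)\le f_0(y)$, by comparing second derivatives. For $y\le1$,
\[
f_0(y)-\sqrt y\,f_1(y)=(1+\sqrt y)(1-y+\sqrt y\ln y)\ge0,
\]
because the logarithmic mean exceeds the geometric mean. Since $a_0=\E f_1(X)$ and $b_0=\E f_0(X)$, it follows that $\sqrt x\,a_0\le b_0$.

Jensen's inequality for the other $k-1$ entries, together with $w\ln w\ge w-1$ at $w=1-x/k$, gives
\[
kb_0\ge x\ln x+(k-x)\ln\frac{k-x}{k-1}\ge x\ln x+(k-x)\ell-x .
\]
As $\ell\le1$, we get $k(\ell-b_0)\le x(2-\ln x)\le2\sqrt x$. Therefore
\[
a_0(\ell-b_0)\le\frac2k\,b_0\le(L-\ell)\,b_0,
\]
where the last step uses $\frac23<\ln2$. This is the required inequality.
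\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
\textit{Upper bound.} For small $s>0$ take
\[
f=f_{1-s}+\kappa f_s,\qquad \kappa=1+sL .
\]
Put $a=(1-A(s))/s$ and $b=(1-A(1-s))/s$. By (\ref{eq:fs}),
\[
\frac{U(X)}{(1+\kappa)W(X)}=\frac{a+b-sab}{a+\kappa b}=1-s\rho,
\qquad \rho=\frac{b(a+L)}{a+\kappa b}.
\]
By (\ref{eq:A}) we have $b\le L$, and hence $\rho\le L$.

To bound $\rho$ from below, note first that $a\le a_0$, because $1-x^s\le-s\ln x$. Next, $f_s''\ge k^{-s}f_0''$ on $(0,k)$. So
\[
b=(1-s)\,\E f_s(X)\ge\vartheta b_0,\qquad \vartheta=(1-s)k^{-s}<1.
\]
The expression $b(a+L)/(a+b)$ increases with $b$, and it is nonincreasing in $a$ when $b\le L$. Lemma \ref{le:ent} now gives
\[
\rho\ge\frac1\kappa\cdot\frac{b(a_0+L)}{a_0+b}
\ge\frac\vartheta\kappa\cdot\frac{b_0(a_0+L)}{a_0+b_0}\ge\frac{\vartheta\ell}\kappa .
\]
Both bounds on $\rho$ hold for every $X\in\cX_k$. Therefore
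\[
\gamma_k(f)\le\frac{1-s\vartheta\ell/\kappa}{1-sL}=1+s\ln(k-1)+O(s^2).
\]
By (\ref{eq:H}),
\[
H(f)=\frac{2\ln2}{(2^s-1)(2^{1-s}-1)}\sim\frac2s\qquad(s\to0).
\]
For large $B$ we can choose $s\sim2/B$ with $H(f)=B$. This proves the upper bound.

\textit{Lower bound.} Let $B\to\infty$ along a sequence. For each $B$ choose $f\ge0$ in $\cF$ with $\sigma(2)=2\ln2$, $\sigma(0)=H(f)\le B$ and $\gamma_k(f)\le G_k(B)+B^{-2}$. By the upper bound, Lemma \ref{le:comp} applies to this sequence.

Let $x=k$ or $x=\frac k{k-1}$. Consider the vector with $k/x$ entries equal to $x$ and all other entries zero. It is a limit of two-valued vectors in $\cX_k$, along which
\[
U\to\Big(1-\frac1x\Big)\sigma(0),\qquad W\to\Big(1-\frac1x\Big)f(0)+\frac{f(x)}x .
\]
So for both values of $x$,
\[
\frac1{M_k(f)}\le\frac1{\sigma(0)}\Big[f(0)+\frac{f(x)}{x-1}\Big]\le\frac1{m_k(f)} .
\]
Subtracting one middle term from the other removes $f(0)$ and gives
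\[
\gamma_k(f)-1\ge m_k(f)\Big[\frac1{m_k(f)}-\frac1{M_k(f)}\Big]\ge\frac{m_k(f)\,D}{\sigma(0)},
\]
where
\[
D=\frac{f(k)}{k-1}-(k-1)f\Big(\frac k{k-1}\Big).
\]
By Lemma \ref{le:comp}, $m_k(f)\to2$ and $D\to L-\ell>0$. Since $\sigma(0)\le B$, we conclude that $\liminf B\,(G_k(B)-1)\ge2\ln(k-1)$.
\end{proof}

\subsection*{5.2. A Growing Number of Distributions}

\begin{theorem}\label{th:large}
Let $k\ge4$.

$(i)$ With $N=\lfloor\log_2\log_2k\rfloor$, every $f\in\cF$ of height at most $B$ satisfies
\[
\gamma_k(f)\ge\frac{2-3/k}{B^{1/N}+k^{-1/2}} .
\]

$(ii)$ For each $0\le p<1$ there is $f\in\cF$ with
\[
H(f)\le\frac{72\,(\ln k)^p}{(2-2^p)^2}
\qquad\text{and}\qquad 2^p\,\cW_f\le\cU_f\le2\,\cW_f
\]
for all $k$-tuples of distributions.

$(iii)$ Fix $0<\delta<1$. As $k\to\infty$, uniformly for $9\le B\le(\ln k)^{1-\delta}$,
\[
\log_2G_k(B)=1-\frac{\ln B+O_\delta(1)}{\ln\ln k}.
\]
\end{theorem}

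\begin{proof}
(i) Lemma \ref{le:test} with $z=2$ and $q=1$ gives $M_k(f)\ge2-3/k$. By (\ref{eq:tel}), some $z=z_i$ with $i<N$ has $R(z)\le B^{1/N}$. This $z$ is at most $\sqrt k$. Take $q=\lfloor k/(1+z)\rfloor\ge1$, so that $1-\theta\le z/k\le k^{-1/2}$. Since $R(z)\ge1$, Lemma \ref{le:test} gives
\[
m_k(f)\le R(z)+(1-\theta)\le B^{1/N}+k^{-1/2}.
\]

(ii) For $i\ge1$ and $s=2^{-i}$, let $e_i(x)=1+x-x^s-x^{1-s}$. This function generates $s(1-s)\cV_s$. Its functionals $W$ and $U$ are
\[
W_i=2-A(s)-A(1-s),\qquad U_i=2-2A(s)A(1-s).
\]
By (\ref{eq:A}),
\begin{equation}\label{eq:top}
0\le2W_i-U_i=2(1-A(s))(1-A(1-s))\le2^{1-i}(\ln k)\,W_i .
\end{equation}
The Cauchy--Schwarz inequality gives $A(\frac s2)^2\le A(s)$ and $A(1-\frac s2)^2\le A(1-s)$. Hence
\begin{equation}\label{eq:shift}
U_{i+1}\ge2-A(\tfrac s2)^2-A(1-\tfrac s2)^2\ge W_i .
\end{equation}

Let $c=2^p$, and let $K\ge3$ be the least integer with $2^K\ge4\ln k/(2-c)$. Define
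\[
f=\sum_{i=1}^Kw_ie_i+w'e_K,
\]
where
\[
w_1=1,\qquad w_i=(c-1)c^{i-2}\quad(i\ge2),\qquad w'=\frac{2c\,w_K}{2-c}.
\]
Then $U\le2W$ by (\ref{eq:top}). From $U_1\ge W_1$ and (\ref{eq:shift}),
\[
\sum_{i=1}^Kw_iU_i\ge(w_1+w_2)W_1+\sum_{i=2}^{K-1}w_{i+1}W_i=c\sum_{i=1}^{K-1}w_iW_i .
\]
From (\ref{eq:top}) and the choice of $K$,
\[
w'U_K\ge w'\Big(c+\frac{2-c}2\Big)W_K=c\,(w'+w_K)W_K .
\]
Adding the last two inequalities gives $U\ge cW$.

It remains to bound the height. The weights sum to $c^K/(2-c)$. All the $e_i$ have the same value of $\sigma(0)$, and $f\ge e_1=\frac14f_{1/2}$. So (\ref{eq:H}) and Property \ref{pr:hel} give $H(f)\le9c^K/(2-c)$. Finally,
\[
c^K\le\Big(\frac{8\ln k}{2-c}\Big)^p\le\frac{8(\ln k)^p}{2-c}.
\]

(iii) Part (i) gives
\[
\log_2G_k(B)\ge1-\frac{\ln B}{N\ln2}-O(k^{-1/2}).
\]
Here $N\ln2=\ln\ln k+O(1)$ and $\ln B\le\ln\ln k$, and the lower estimate follows.

For the upper estimate put $C=72(2-2^{1-\delta})^{-2}$ and $p=\ln(B/C)/\ln\ln k\le1-\delta$. If $p\ge0$, part (ii) gives $\log_2G_k(B)\le1-p$. If $p<0$, the same inequality holds because $G_k(B)\le2$ by Property \ref{pr:hel}.
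\end{proof}

\begin{remark}
For fixed $B\ge9$, part (iii) shows that $G_k(B)\to2$ as $k\to\infty$. If $B$ is a large enough constant, the deficit $2-G_k(B)$ has exact order $1/\ln\ln k$. For Hellinger's discrimination, the deficit $2-\gamma_k(f_{1/2})$ has order only $k^{-1/2}$.
\end{remark}

\subsection*{5.3. Constants Valid for Any Number of Distributions}
We say that $f\in\cF$ has \textit{growth exponent} $p\in[0,\infty)$ if
\[
\sigma(x)=x(\ln x)^{p+o(1)},\qquad x\to\infty .
\]
Every bounded divergence has exponent $0$, and $J$ has exponent $1$.

\begin{theorem}\label{th:all}
If $f\in\cF$ has growth exponent $p$, then $\gamma_\infty(f)\ge2^{|p-1|}$. For every $p\ge0$, equality holds for some $f$ of exponent $p$. In particular, $\gamma_\infty(f)\ge2$ whenever $C_f$ is bounded, and $\gamma_\infty(f_{1/2})=2$.
\end{theorem}

\begin{proof}
\textit{Lower bound.} Apply Lemma \ref{le:test} with $q=1$. Letting $k\to\infty$ shows that $2\in[m_\infty,M_\infty]$. Taking $k=1+z_i$ shows that every $R(z_i)$ lies in this interval too. By the identity in (\ref{eq:tel}), the geometric mean of $R(z_0),\dots,R(z_{N-1})$ tends to $2^p$. So the interval contains both $2$ and $2^p$.

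\textit{Construction.} For $p=0$ use Property \ref{pr:hel}. For $p>0$ put
\[
f(x)=(x-1)\,\omega(\ln x),\qquad \omega(t)=\int_0^t(36+v^2)^{(p-1)/2}\,dv .
\]
Since $\omega$ is odd, $f=f^*$. Since $\omega(t)\sim t^p/p$, the growth exponent is $p$. Write $t=\ln x$, $w=36+t^2$ and $g(x)=x^2f''(x)$. Then
\[
g(x)=(e^t+1)\,\omega'(t)\Big[1+(p-1)\frac tw\tanh\frac t2\Big]>0,
\]
because $|t|/w\le\frac1{12}$. So $f\in\cF$. We shall show that $U/W$ always lies between $2$ and $2^p$.

We claim that $g$ is convex for $p\ge1$ and concave for $p\le1$. We have $\omega''=(p-1)\eta$, where $\eta=t\,w^b$ and $b=\frac{p-3}2>-\frac32$. The operator $x^2\frac{d^2}{dx^2}$ equals $\frac{d^2}{dt^2}-\frac d{dt}$. Applying it twice to $f$ gives, for $t\ne0$,
\[
x^2g''(x)=(p-1)(e^t-1)\,\eta\,\Big[1+\frac{\eta''}\eta+2\coth\frac t2\cdot\frac{\eta'}\eta\Big].
\]
Here $(e^t-1)\eta>0$, and the bracket is even in $t$. For $t>0$,
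\[
\frac{\eta''}\eta=\frac{6b}w+\frac{4b(b-1)t^2}{w^2}\ge-\frac{10}w,\qquad
\frac{\eta'}\eta=\frac1t+\frac{2bt}w\ge-\frac{3t}w,
\]
and $0<2\coth\frac t2\le2+\frac4t$. So the bracket is at least $(t^2-6t+14)/w>0$. This proves the claim.

Now let $p\ge1$, and put $F(x,y)=yf(x/y)=xf(y/x)$. Then $\partial_x^2F(x,y)=g(y/x)/x$ is convex in $y$. By Jensen's inequality in $y$, the function $x\mapsto\E F(x,Y)-F(x,1)$ is convex. Jensen's inequality in $x$ then gives $U-W\ge\E F(1,Y)=W$. Thus $U\ge2W$.

For the other bound, note that $\omega'$ is even and nondecreasing in $|t|$. Also $\omega(2t)\le2^p\omega(t)$ for $t\ge0$, because $\omega'(2t)\le2^{p-1}\omega'(t)$. So for $u\ge v$,
\[
\omega(u-v)\le2^p\,\omega\Big(\frac{u-v}2\Big)\le2^{p-1}\big(\omega(u)-\omega(v)\big).
\]
It follows that
\begin{align*}
U&=\E\big[(X-Y)\,\omega(\ln X-\ln Y)\big]\\
&\le2^{p-1}\,\E\big[(X-Y)(\omega(\ln X)-\omega(\ln Y))\big]=2^pW .
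\end{align*}

For $0<p\le1$, the function $g$ is concave, $\omega'$ is nonincreasing in $|t|$, and $\omega'(2t)\ge2^{p-1}\omega'(t)$. The same two arguments then run in the opposite direction and give $2^pW\le U\le2W$.
\end{proof}

\begin{remark}
$(i)$ Let $Q$ be uniform on $k$ points and let $P=X/k$. Then $W(X)=C_f(P\|Q)$ and $U(X)=C_f(P\otimes Q\|Q\otimes P)$, so the gap also measures a failure of additivity on products. Cruz, Calmon and Yu \cite{ccy} characterize the $f$-divergences that tensorize exactly. They use a doubling recursion on symmetric two-point pairs, and our ratio $R(z)$ describes the same doubling. Theorem \ref{th:rigid} needs only the products $P\otimes Q$ and $Q\otimes P$ with $Q$ uniform on three points.

$(ii)$ The two estimates that end the proof of Theorem \ref{th:all} are modelled on familiar ones for power functions. The first resembles the double use of Jensen's inequality for moments of sums of independent variables, and the second resembles the usual estimate for the Mazur map.
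\end{remark}

\end{document}
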